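\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tR}{\widetilde{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Power Loss of Stability and Fast Inversion for the\\ Full Approximate Discrete Radon Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

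\begin{document}
\maketitle

\begin{abstract}
We study the four-quadrant approximate discrete Radon transform of a square image with $N=4^n$ pixels. For each fixed $\delta>0$ and large $N$, all but $\delta N$ of its singular values lie below the smallest singular value for straight lines by a (very small) power of $N$. Hence stationary multigrid cycles of Press's type need a power of $N$ iterations in the worst case. We also give an iterative inverse of cost $\cO(N\log N\log(1/\varepsilon))$ that amplifies noise by at most $N^{\cO(\log\log N)}$, against $N^{\Theta(\log N)}$ for the best inverse from one quadrant. Oversampling by pixel replication restores straight-line stability if the factor is a large multiple of $\log N$, and does not if it is a small power of $\log N$.
\end{abstract}

\section{Introduction}

Tomography is practical because the Radon transform, which records the integrals of a function along lines, is only mildly ill-posed: when all angles are available, inversion loses half a derivative \cite{natterer}. For an image of side $L$ with $N=L^2$ pixels, this means that all singular values are at least of order $\sqrt L$.

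The approximate discrete Radon transform (ADRT) \cite{brady,GD96} trades straight lines for recursively built \emph{digital lines}, and for $L=2^n$ it evaluates all line sums with $\cO(N\log N)$ additions. Rim \cite{rim20} found an exact inversion formula of the same cost that uses just one of the four quadrants of angles. That formula amplifies noise severely, so for noisy data one inverts the four quadrants together. A digital line stays within $n/6$ pixels of a straight one \cite{EK}. One might therefore expect the full ADRT to be as stable as the continuous transform, at least up to logarithms, or at least on most images.

We will show that both expectations are false. For any fixed $\delta>0$, all but a fraction $\delta$ of the singular values fall below $\sqrt L$ by a power of $L$, although their root mean square is exactly $2\sqrt L$. The cause is the recursion itself. A log-determinant, which measures the information carried by noisy data, decreases from each level to the next, and it decreases at a definite rate as long as a fixed fraction of the singular values remain above the noise. In the other direction, we construct an iterative inverse that halves the error in $\cO(N\log N)$ operations and has noise amplification $N^{\cO(\log\log N)}$. We also show that the oversampling factor needed to remove the loss lies between two powers of $\log N$. These results are asymptotic, and the exponent that we obtain for the loss is very small.

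Earlier evidence on the conditioning of the full ADRT is numerical. Press \cite{press} introduced a multigrid inverse, observed a polylogarithmic number of iterations, and conjectured that an iterative inverse of cost $\cO(N\log^qN)$ with $2\le q\le3$ exists; see the accounts in \cite{range,rim26}. Conjugate gradients and oversampling were used in \cite{rim18}, and the individual levels were diagonalized in \cite{spectral}. The closest work is \cite{rim26}. It constructs left inverses of cost $\cO(L^{5/2}\log^{3/2}L/\sigma_{\min})$, measures $\sigma_{\min}\sim L^{1/4}$ for the smallest singular value in experiments up to $L=256$, and attributes this to aliasing. We use its Fourier description of one quadrant. As far as we know, no power loss had been proved even for the smallest singular value, and no lower bound had been proved beyond what a single quadrant gives. Our results show that the rate Press observed for his cycle cannot persist. Our own iteration meets his operation count with $q=1$, but it does not compute the least-squares solution, and without oversampling we do not prove that it is polynomially stable.

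\section{Main Results}

Throughout, $n\ge1$, $L=2^n$ and $N=L^2$. Vector norms are Euclidean, $\|\cdot\|$ of a matrix is the operator norm, and $\log$ is the natural logarithm. Operations are counted in exact arithmetic. We write $R$ for the full ADRT and $R_1$ for a single quadrant (Definition~\ref{def:adrt}), and $\sigma_1\ge\dots\ge\sigma_N$ for the singular values of $R$.

The first theorem says that almost the whole spectrum lies far below $\sqrt L$.

\begin{theorem}\label{thm:loss}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\delta\le1$,
\[
  \sigma_p\le e^{3/\delta}\,L^{1/2-c\delta^{12}}\quad\text{whenever }p\ge\delta N,
  \qquad\text{and}\qquad
  (\sigma_1\cdots\sigma_N)^{1/N}\le e^3L^{1/2-c}.
\]
\end{theorem}

A consequence is that filtered back-projection, with or without a coarse-grid correction, gives a slow stationary iteration.

\begin{corollary}\label{cor:mg}
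Let $\tR_n=R/\sqrt L$ be the normalized transform for side $L=2^n$. Define approximate inverses recursively by
\begin{equation}\label{eq:cycle}
  \cB_n=\cP_n\cB_{n-1}\cS_n+\cG_n\tR_n^*\cG_n'\,\bigl(I-\tR_n\cP_n\cB_{n-1}\cS_n\bigr),
\end{equation}
where $\cB_0$, the restrictions $\cS_n$, the prolongations $\cP_n$ and the filters $\cG_n,\cG_n'$ are any linear maps of norm at most $\Lambda$. Then the spectral radius of $I-\cB_n\tR_n$ is at least $1-C_\Lambda L^{-c}$, where $C_\Lambda$ depends only on $\Lambda$. In particular, iterative refinement with $\cB_n$ needs $\Omega(L^c)$ steps to halve the worst-case error, if it converges at all.
\end{corollary}

The cycle of \cite{press} has the form \eqref{eq:cycle}: it restricts the data by local averaging, prolongs by replicating pixels, and applies a fixed local high-pass filter to the back-projected residual.

The second theorem limits the loss, by means of a fast algorithm.

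\begin{theorem}\label{thm:inverse}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is an explicit linear iteration, of cost $\cO(N\log N)$ per step, whose iterates for the data $RA+\eta$ satisfy
\[
  \|A^{(k)}-A\|\le2^{-k}\|A\|+3(6n+12)^n\|\eta\|
\]
for every image $A$ and every perturbation $\eta$. In particular $1/\sigma_N\le3(6n+12)^n=N^{\cO(\log\log N)}$.
\item For a single quadrant, $(L/(4n))^n\le1/\sigma_{\min}(R_1)\le(4eL/n)^n$. Thus the smallest norm of a left inverse of $R_1$ is $N^{\Theta(\log N)}$.
\end{enumerate}
\end{theorem}

The third theorem concerns the oversampling used in \cite{rim18}. For a power of two $K\le L$ and an image $x$ of side $L/K$, put
\[
  (E_Kx)(i,j):=K^{-1}x(\lfloor i/K\rfloor,\lfloor j/K\rfloor).
\]
Then $E_K$ is an isometry into the images of side $L$.

\begin{theorem}\label{thm:over}
One always has $\sigma_{\min}(RE_K)\le2\sqrt{LK}$.
\begin{enumerate}[label=(\roman*)]
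\item If $K\ge128n$, then $\sigma_{\min}(RE_K)\ge\sqrt{LK}/96$. Moreover, an explicit iteration of cost $\cO(N\log N)$ per step, applied to the data $RE_Kx+\eta$, satisfies
\[
  \|x^{(k)}-x\|\le(11/12)^k\|x\|+96(LK)^{-1/2}\|\eta\|.
\]
\item If $K\le n^{1/27}$, then $\sigma_{\min}(RE_K)\le C'\sqrt L\,\exp(-c'n^{1/9})$, with absolute constants $C',c'>0$.
\end{enumerate}
\end{theorem}

We now fix the definitions. Write $[m]=\{0,\dots,m-1\}$, and let $j_b$ be the coefficient of $2^b$ in the binary expansion of $j$. An image is a real function $A$ on $[L]^2$, extended by zero to $\ZZ^2$.

\begin{definition}[Digital line]
Put $d_0(0,0)=0$, and for $s\in[2^m]$ and $j\in[2^{m-1}]$ put
\[
  d_m(s,j):=d_{m-1}(\lfloor s/2\rfloor,j),\qquad
  d_m(s,j+2^{m-1}):=d_{m-1}(\lfloor s/2\rfloor,j)+\lceil s/2\rceil.
\]
The \emph{digital line} of height $h$ and rise $s$ is $\{(h+d_m(s,j),j):j\in[2^m]\}$.
\end{definition}

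\begin{definition}[ADRT]\label{def:adrt}
The \emph{single-quadrant ADRT} is
\[
  (R_1A)(h,s):=\sum_{j\in[L]}A(h+d_n(s,j),j),\qquad -L\le h<L,\quad s\in[L].
\]
The \emph{full ADRT} is $RA:=(R_1A,R_2A,R_3A,R_4A)$, where the last three terms are the results of applying $R_1$ to the images $A(j,i)$, $A(L-1-i,j)$ and $A(j,L-1-i)$.
\end{definition}

Since $0\le d_n(s,j)\le s$, this range of $h$ includes every line that meets the image. Each pixel lies on $4L$ lines, so $\tr R^*R=4LN$.

For an image $A$ and single-quadrant data $g$ we use the Fourier transforms
\[
  \hat A(\theta;j)=\sum_iA(i,j)e^{-\ii\theta i},\qquad
  \hat A(\theta,\omega)=\sum_j\hat A(\theta;j)e^{-\ii\omega j},\qquad
  \hat g(\theta;s)=\sum_hg(h,s)e^{-\ii\theta h}.
\]
Let $\Theta=\{\pi\nu/L:\nu\in\ZZ,\ -L<\nu\le L\}$. Parseval's identity $\|g\|^2=(2L)^{-1}\sum_{\theta\in\Theta}\|\hat g(\theta;\cdot)\|^2$ holds for any array supported in $2L$ consecutive rows. We give functions on $\Theta^2$ the norm $\|\varphi\|^2=(2L)^{-2}\sum|\varphi|^2$. Then $\cF:A\mapsto\hat A|_{\Theta^2}$ is an isometry, and $\cF^*$ is an inverse FFT followed by cropping.

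\begin{remark}[Straight lines]\label{rem:straight}
Interpolate the columns of $A$ by sinc functions and sum along straight lines, with the slope $\alpha\in[0,1]$ weighted by $L\,d\alpha$. The data of slope $\alpha$ then have Fourier transform $\hat A(\theta,-\alpha\theta)$, so the four quadrants have total squared norm
\[
  \frac L{2\pi}\iint_{[-\pi,\pi]^2}\frac{|\hat A(\theta,\omega)|^2}{\max(|\theta|,|\omega|)}\,d\theta\,d\omega\ \ge\ 2L\|A\|^2 .
\]
Every singular value of this transform is thus at least $\sqrt{2L}$. This is the benchmark for Theorem~\ref{thm:loss}.
\end{remark}

At the frequency $\theta\in[-\pi,\pi]$ a quadrant is described by the matrices
\[
  M_m=M_m(\theta):=\bigl(e^{\ii\theta d_m(s,j)}\bigr)_{s,j\in[2^m]},\qquad
  \Gamma_m:=2^{-m}M_m^*M_m .
\]
The next lemma collects their elementary properties. Parts (i) and (iii), and a closed form for the entries of $\Gamma_m$, can be found in \cite{rim26}; see \cite{EK} for the symmetry in (ii).

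\begin{lemma}[Properties]\label{lem:prop}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $d_m(s,j)=\sum_{b\in[m]}j_b\lfloor s/2^{m-b}+1/2\rfloor$.
\item $d_m(s,j)=d_m(j,s)$, and for $t,j\in[2^m]$ and $r,J\in[2^k]$,
\[
  d_{m+k}(2^kt+r,\ j+2^mJ)=d_m(t,j)+tJ+d_k(r,J).
\]
\item If $g=R_1A$, then $\hat g(\theta;\cdot)=M_n\hat A(\theta;\cdot)$. Moreover $\sigma_{\min}(M_n)\ge(2\sin(|\theta|/4))^n$, and for $\theta\ne0$ one can apply $M_n^{-1}$ in $\cO(L\log L)$ operations.
\item $\Gamma_k$ has unit diagonal, and for $k\ge1$
\[
  |\Gamma_k(J,J')|=\Bigl|\cos\Bigl(\frac\theta2\bigl(\lceil J'/2\rceil-\lceil J/2\rceil\bigr)\Bigr)\Bigr|\,
  \bigl|\Gamma_{k-1}(\lfloor J/2\rfloor,\lfloor J'/2\rfloor)\bigr| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction on $m$. Expanding $s$ in binary turns it into
\[
  d_m(s,j)=\sum_{a+b\ge m}2^{a+b-m}s_aj_b+\sum_{a+b=m-1}s_aj_b .
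\]
This is symmetric, and splitting the digits of each argument into two groups gives (ii).

The first assertion of (iii) is the shift rule for the Fourier transform. By the recursion for $d_m$, the matrix $M_n$ is a product of $n$ factors, each of which is, up to permutations, a direct sum of blocks
\[
  \begin{pmatrix}1&1\\1&e^{\ii\theta}\end{pmatrix}
  \begin{pmatrix}1&0\\0&e^{\ii\theta t}\end{pmatrix}.
\]
These blocks have singular values $2\cos(\theta/4)$ and $2\sin(|\theta|/4)$, which gives the rest of (iii).

For (iv), symmetry gives $d_k(r+2^{k-1}a,J)=d_{k-1}(r,\lfloor J/2\rfloor)+a\lceil J/2\rceil$ for $r\in[2^{k-1}]$ and $a\in\{0,1\}$. The sum defining $\Gamma_k(J,J')$ therefore factors into a sum over $r$ and a sum over $a$.
\end{proof}

We next introduce the quantity that will be followed through the levels. Fix $\theta$ and $\lambda>0$, and put
\[
  P_m:=2^{-m}M_mM_m^*,\qquad
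  F_m(\lambda):=2^{-m}\log\det(I+\lambda P_m),\qquad
  Q_m:=\lambda P_m(I+\lambda P_m)^{-1}.
\]
Thus $F_m$ is the mutual information per coordinate of a Gaussian channel with signal-to-noise ratio $\lambda$, and $Q_m$ is a smoothed projection onto the directions that stand above the noise. With $Z=\diag(e^{\ii\theta t})_{t\in[2^m]}$, let
\[
  q_m:=2^{-m}\tr Q_m,\qquad
  \gamma_m(l):=2^{-m}\tr\bigl(Q_mZ^lQ_mZ^{-l}\bigr).
\]
Since $0\le Q_m\le I$, we have $\gamma_m(l)=\gamma_m(-l)\ge0$ and $\gamma_m(0)\le q_m$.

The key lemma says that information is lost whenever $Q_m$ overlaps its own modulations. It is a quantitative form of Fischer's determinant inequality.

\begin{lemma}\label{lem:key}
For all $m\ge0$ and $k\ge1$,
\[
  F_m(\lambda)-F_{m+k}(\lambda)\ \ge\ 4^{-k}\sum_{0\le J<J'<2^k}|\Gamma_k(J,J')|^2\,\gamma_m(J'-J).
\]
In particular, $F_m(\lambda)$ is nonincreasing in $m$, starting from $F_0(\lambda)=\log(1+\lambda)$.
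\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prop}(ii), up to the order of rows and columns,
\[
  M_{m+k}=(I\otimes M_k)\,D\,(M_m\otimes I),\qquad D=\diag(e^{\ii\theta tJ})_{t\in[2^m],\,J\in[2^k]} .
\]
The matrix $\mathbf P=D(P_m\otimes I)D^*$ is block diagonal in $J$, with blocks $Z^JP_mZ^{-J}$. Likewise $\mathbf Q=\lambda\mathbf P(I+\lambda\mathbf P)^{-1}$ has the blocks $Q^{[J]}:=Z^JQ_mZ^{-J}$. Using $\det(I+YY')=\det(I+Y'Y)$, we obtain
\[
  \det(I+\lambda P_{m+k})=\det\bigl(I+\lambda\mathbf P(I\otimes\Gamma_k)\bigr)=\det(I+\lambda\mathbf P)\det(I+X),
\]
where $X:=\mathbf Q^{1/2}\bigl(I\otimes(\Gamma_k-I)\bigr)\mathbf Q^{1/2}$. Since $\det(I+\lambda\mathbf P)=\det(I+\lambda P_m)^{2^k}$, this reads
\[
  F_m(\lambda)-F_{m+k}(\lambda)=-2^{-m-k}\tr\log(I+X).
\]

The diagonal blocks of the Hermitian matrix $X$ vanish, and its block $(J,J')$ for $J\ne J'$ is $\Gamma_k(J,J')(Q^{[J]})^{1/2}(Q^{[J']})^{1/2}$. Hence
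\[
  \tr X=0,\qquad \tr X^2=2^{m+1}\sum_{J<J'}|\Gamma_k(J,J')|^2\gamma_m(J'-J).
\]
Because $0\le\Gamma_k\le2^kI$ and $\|\mathbf Q\|<1$, the eigenvalues of $X$ lie in $(-1,2^k-1]$. On that interval
\[
  x-\log(1+x)=\int_0^x\frac{y\,dy}{1+y}\ge\frac{x^2}{2^{k+1}} .
\]
Summing over the eigenvalues gives $-\tr\log(I+X)\ge2^{-k-1}\tr X^2$, which is the claim.
\end{proof}

To use this, we need each distance $J'-J$ to appear with a weight that is not too small.

\begin{lemma}\label{lem:gram}
For $k\ge1$ and $1\le l\le2^{k-1}$ there is a $J$ with $0\le J<J+l<2^k$ and
\[
  |\Gamma_k(J,J+l)|\ge2^{1-k}\,|\cos(\theta/2)\sin(l\theta/2)| .
\]
\end{lemma}

\begin{proof}
For $k=1$ we have $|\Gamma_1(0,1)|=|\cos(\theta/2)|$. Let $k\ge2$. We may assume $\sin(l\theta/2)\ne0$. By the addition formula for the sine, the numbers $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$ can be labeled $l'$ and $l''$ so that
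\[
  |\sin(l'\theta/2)\cos(l''\theta/2)|\ge\tfrac12|\sin(l\theta/2)| .
\]
Then $1\le l'\le2^{k-2}$, and induction provides an index $J_0$ for $k-1$ and $l'$. Choose $a,a'\in\{0,1\}$ with $a'-a=l''-l'$, and put $J=2J_0+a$ and $J'=2(J_0+l')+a'$. These lie in $[2^k]$ and satisfy $J'-J=l$ and $\lceil J'/2\rceil-\lceil J/2\rceil=l''$. By Lemma~\ref{lem:prop}(iv),
\[
  |\Gamma_k(J,J')|=|\cos(l''\theta/2)|\,|\Gamma_{k-1}(J_0,J_0+l')|\ge2^{1-k}|\cos(\theta/2)\sin(l\theta/2)| .\qedhere
\]
\end{proof}

Let $H\ge2$ be a power of two. Call $\theta$ \emph{$H$-regular} if
\[
  |\cos(\theta/2)|\ge H^{-1}\qquad\text{and}\qquad|\sin(l\theta/2)|\ge H^{-2}\quad\text{for }1\le l\le H.
\]
At such a frequency the loss continues until $Q_m$ has become small. The proof combines van der Corput's trick with a pigeonhole argument over scales, in the spirit of the entropy decrement argument of \cite{tao}.

\begin{lemma}\label{lem:decay}
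Suppose that $u:=n/(16H^{12})\ge1$ and that $\theta$ is $H$-regular. Then $F_n(e^u)\le\log2+2u/H$.
\end{lemma}

\begin{proof}
Take $\lambda=e^u$ and define $k$ by $H=2^{k-1}$, so that $k\le H\le n$. Suppose that $q_m\ge2/H$ at some level $m$. Apply the Cauchy--Schwarz inequality to the eigenvalues of $Y=\sum_{J\in[H]}Z^JQ_mZ^{-J}$:
\[
  H^2q_m^2\le2^{-m}\tr Y^2\le Hq_m+2H\sum_{l=1}^H\gamma_m(l).
\]
Therefore $\sum_{l=1}^H\gamma_m(l)\ge(Hq_m^2-q_m)/2\ge1/H$. By Lemma~\ref{lem:gram} and regularity, each $l\le H$ is the distance of a pair with $|\Gamma_k(J,J+l)|\ge H^{-4}$. Lemma~\ref{lem:key} now gives
\[
  F_m(\lambda)-F_{m+k}(\lambda)\ge\frac1{4H^2}\cdot\frac1{H^8}\cdot\frac1H=\frac1{4H^{11}} .
\]

If this happened at all the levels $m=0,k,\dots,(\lfloor n/k\rfloor-1)k$, then, since $F_m\ge0$,
\[
  F_0(\lambda)\ge\frac{\lfloor n/k\rfloor}{4H^{11}}\ge\frac n{8H^{12}}=2u .
\]
But $F_0(\lambda)\le u+\log2<2u$. So $q_m<2/H$ for some $m\le n$. The function $v\mapsto F_m(e^v)$ is convex, and its derivative at $v=u$ is $q_m$. Together with monotonicity in $m$, this yields
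\[
  F_n(e^u)\le F_m(e^u)\le F_m(1)+uq_m\le\log2+2u/H .\qedhere
\]
\end{proof}

It remains to sum over the frequencies and the quadrants.

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We first show that for every power of two $H\ge2$,
\begin{equation}\label{eq:logdet}
  \log\det\bigl(I+e^uR^*R/L\bigr)\le N(6+36u/H),\qquad u=\frac n{16H^{12}} .
\end{equation}
If $u<1$, concavity and $\tr R^*R=4LN$ bound the left side by $N\log(1+4e)<6N$. So assume $u\ge1$, which implies $H^3\le L$.

On the circle, the set where $|\sin(l\theta/2)|<H^{-2}$ consists of $l$ arcs of length at most $2\pi/(lH^2)$, so it contains at most $2L/H^2+l$ points of $\Theta$. The set where $|\cos(\theta/2)|<H^{-1}$ contains at most $2L/H+1$ points. Hence at most $4L/H+H^2\le5L/H$ of the $2L$ points of $\Theta$ fail to be $H$-regular. At those points we use $F_n(e^u)\le F_0(e^u)\le\log2+u$, and at the others Lemma~\ref{lem:decay}. This gives
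\begin{equation}\label{eq:cyclic}
  \sum_{\theta\in\Theta}\log\det\bigl(I+e^uM_n(\theta)^*M_n(\theta)/L\bigr)\le N(2\log2+9u/H).
\end{equation}

By Lemma~\ref{lem:prop}(iii) and Parseval's identity, $R_1^*R_1$ is unitarily equivalent to a compression of $\bigoplus_{\theta\in\Theta}M_n^*M_n$. By interlacing, \eqref{eq:cyclic} also bounds $\log\det(I+e^uR_1^*R_1/L)$. The four quadrants have the same singular values. Fischer's inequality says that the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying it to the four diagonal blocks of $I+e^uRR^*/L$ proves \eqref{eq:logdet}.

Now choose $H$ with $72/\delta\le H<144/\delta$. If $p\ge\delta N$, the left side of \eqref{eq:logdet} is at least $\delta N(u+\log(\sigma_p^2/L))$. Hence
\[
  \log(\sigma_p^2/L)\le6/\delta-u/2,\qquad\text{that is,}\qquad \sigma_p\le e^{3/\delta}\sqrt L\,e^{-u/4}.
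\]
This is the first assertion, with $c=1/(64\cdot144^{12})$. For the second, take $\delta=1$ and bound the left side of \eqref{eq:logdet} from below by $\sum_p(u+\log(\sigma_p^2/L))$.
\end{proof}

\begin{remark}
Let the pixels be independent standard Gaussians, and add white Gaussian noise of variance $v$ to the data, where $v=o(L)$ and $v=L^{1-o(1)}$. The least mean squared error of any estimator, linear or not, is $\sum_pv/(v+\sigma_p^2)$. For straight lines this is $o(N)$ by Remark~\ref{rem:straight}. For the ADRT it is $(1-o(1))N$ by Theorem~\ref{thm:loss}, asymptotically the same as if the data were ignored.

Also, since $H$ is arbitrary in \eqref{eq:cyclic}, only $o(N)$ eigenvalues of the matrices $M_n^*M_n$, $\theta\in\Theta$, exceed a fixed multiple of $L$. With such a threshold, the four spectral subspaces of \cite[Section 4.2]{rim26} therefore cease to form a frame for the images when $n$ is large.
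\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mg}]
For a matrix $X$ put
\[
  \Psi(X):=\sum_p\log\max(1,\sigma_p(X))=\max_{r\ge0}\ \log\prod_{p\le r}\sigma_p(X).
\]
Clearly $\Psi(X)\le\tr X^*X$. Horn's inequality $\prod_{p\le r}\sigma_p(XY)\le\prod_{p\le r}\sigma_p(X)\sigma_p(Y)$ \cite[Section 3.3]{HJ} gives $\Psi(XY)\le\Psi(X)+\Psi(Y)$. If $X$ and $Y$ have at most $8N$ rows and columns, the factorization
\[
  X+Y=\begin{pmatrix}I&I\end{pmatrix}\begin{pmatrix}X&0\\0&Y\end{pmatrix}\begin{pmatrix}I\\I\end{pmatrix}
\]
then gives $\Psi(X+Y)\le\Psi(X)+\Psi(Y)+8N$. Rewrite \eqref{eq:cycle} as
\[
  \cB_n=\bigl(I-\cG_n\tR_n^*\cG_n'\tR_n\bigr)\cP_n\cB_{n-1}\cS_n+\cG_n\tR_n^*\cG_n' .
\]
Here $\cB_{n-1}$ occurs once, and each of $I,\cG_n,\cG_n',\cP_n,\cS_n,\tR_n$ has squared Frobenius norm $\cO_\Lambda(4^n)$. Thus $\Psi(\cB_n)\le\Psi(\cB_{n-1})+\cO_\Lambda(4^n)$, and summing over the levels gives $\Psi(\cB_n)=\cO_\Lambda(N)$. By Horn's inequality and Theorem~\ref{thm:loss},
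\[
  |\det(\cB_n\tR_n)|^{1/N}\le e^{\Psi(\cB_n)/N}\,e^3L^{-c}\le C_\Lambda L^{-c}.
\]
So $\cB_n\tR_n$ has an eigenvalue of modulus at most $C_\Lambda L^{-c}$. This proves the bound on the spectral radius, and hence $\|(I-\cB_n\tR_n)^k\|\ge1-kC_\Lambda L^{-c}$ for all $k$.
\end{proof}

We turn to the algorithms. At frequencies up to about $1/n$, the classical direct Fourier reconstruction \cite{natterer} works for digital lines. The point of the next lemma is that its error is small in operator norm.

\begin{lemma}\label{lem:slice}
Let $w\le L$ be a power of two, let $0<\beta<\pi/w$, and put $\Omega=\Theta^2\cap[-\beta,\beta]^2$. There is a linear map $T$ from four-quadrant data to functions on $\Theta^2$ supported in $\Omega$, of cost $\cO(N\log N)$, such that for all images $A$
\[
  \|T\|\le(2Lw)^{-1/2},\qquad
  \|TRA-1_\Omega\cF A\|\le2\bigl(e^{\beta(w+n/2)}-1\bigr)\|A\| .
\]
\end{lemma}

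\begin{proof}
Consider first the cone of points $(\theta,\omega)\in\Omega$ with $\omega=-\alpha\theta$ for some $\alpha\in[0,1]$, taking $\alpha=0$ at the origin. For each such point choose $v\in[L/w]$ with $vw\le L\alpha\le(v+1)w$. For data $g$ of the first quadrant set
\[
  (T_1g)(\theta,\omega):=\frac1w\sum_{r\in[w]}\hat g(\theta;vw+r).
\]
Two points of the cone with the same $\theta$ have values of $L\alpha$ at least $\pi/\beta>w$ apart. So each number $\hat g(\theta;s)$ is used at most once. The cost is therefore that of the FFTs, and the Cauchy--Schwarz inequality gives $\|T_1g\|^2\le\|g\|^2/(2Lw)$.

Now let $g=R_1A$. Fix $r\in[w]$ and regard $s=vw+r$ as a function of $(\theta,\omega)$. By Lemma~\ref{lem:prop}(i),
\[
  e^{\ii\theta d_n(s,j)}=e^{-\ii\omega j}\prod_{b\in[n]}(1+j_by_b),\qquad
  y_b:=\exp\Bigl(\ii\theta\bigl(\lfloor2^bs/L+\tfrac12\rfloor-2^b\alpha\bigr)\Bigr)-1 .
\]
The numbers $y_b$ do not depend on $j$. They satisfy $|y_b|\le\epsilon_b:=\beta(1/2+2^bw/L)$, and $\sum_b\epsilon_b\le\beta(w+n/2)$. Expanding the product, we find
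\[
  \hat g(\theta;s)=\sum_{V\subset[n]}\Bigl(\prod_{b\in V}y_b\Bigr)\widehat{A_V}(\theta,\omega),\qquad
  A_V(i,j):=A(i,j)\prod_{b\in V}j_b .
\]
The term $V=\emptyset$ is $\hat A(\theta,\omega)$. Each $A_V$ is $A$ with some columns set to zero, so $\|\cF A_V\|\le\|A\|$. On the cone, the remaining terms thus have total norm at most
\[
  \Bigl(\prod_b(1+\epsilon_b)-1\Bigr)\|A\|\le\bigl(e^{\beta(w+n/2)}-1\bigr)\|A\| .
\]
Averaging over $r$ preserves this bound.

The images that define $R_2,R_3,R_4$ have the Fourier transforms $\hat A(\omega,\theta)$, $\hat A(-\theta,\omega)$, $\hat A(\omega,-\theta)$, up to known factors of modulus one. So the same construction approximates $\hat A$ on three more cones, and the four cones cover $\Omega$. Define $T$ by assigning each point of $\Omega$ to one cone that contains it. The four pieces use separate data and have disjoint supports, which gives both bounds.
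\end{proof}

At the remaining frequencies we use the exact formula of \cite{rim20}, in its Fourier form $M_n^{-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
(i) Take $T$ from Lemma~\ref{lem:slice} with $w=1$ and $\beta=2/(5n+10)$. Its error factor is $2(e^{1/5}-1)<1/2$, and $\|T\|\le1/2$. For data $g=(g_1,\dots,g_4)$ define a function on $\Theta^2$ by
\[
  (Ug)(\theta,\omega):=
  \begin{cases}
    \sum_je^{-\ii\omega j}\bigl[M_n(\theta)^{-1}\hat g_1(\theta;\cdot)\bigr](j)&\text{if }|\theta|>\beta,\\[3pt]
    \sum_je^{-\ii\theta j}\bigl[M_n(\omega)^{-1}\hat g_2(\omega;\cdot)\bigr](j)&\text{if }|\theta|\le\beta<|\omega|,\\[3pt]
    0&\text{on }\Omega .
  \end{cases}
\]
By Lemma~\ref{lem:prop}(iii), the map $U$ costs $\cO(N\log N)$ operations and satisfies
\[
  URA=(1-1_\Omega)\cF A,\qquad\|U\|\le(2\sin(\beta/4))^{-n}\le(6n+12)^n .
\]
Hence $B:=\operatorname{Re}\cF^*(T+U)$ has $\|I-BR\|\le1/2$ and $\|B\|\le(6n+12)^n+1/2$. The iteration is
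\begin{equation}\label{eq:iter}
  A^{(0)}=0,\qquad A^{(k+1)}=A^{(k)}+B\bigl(g-RA^{(k)}\bigr).
\end{equation}
For $g=RA+\eta$ we have $A^{(k+1)}-A=(I-BR)(A^{(k)}-A)+B\eta$, and summing a geometric series gives the error bound. Taking $\eta=-RA$, so that all iterates vanish, and letting $k\to\infty$ gives the bound on $\sigma_N$.

(ii) Let $\nabla A(i,j)=A(i,j)-A(i-1,j)$. The array $\nabla^nA$ is supported in $L+n\le2L$ rows, and $|1-e^{-\ii\theta}|\le4\sin(|\theta|/4)$. So Lemma~\ref{lem:prop}(iii) and Parseval's identity give $\|\nabla^nA\|\le2^n\|R_1A\|$. One recovers $A$ from $\nabla^nA$ by convolving the columns with the kernel $\binom{h+n-1}{n-1}$, $h\in[L]$, and keeping the rows in $[L]$. The sum of this kernel is $\binom{L+n-1}n\le(2eL/n)^n$. Hence $\|A\|\le(4eL/n)^n\|R_1A\|$.

Conversely, put $v=\lfloor(L-1)/n\rfloor\ge L/(2n)$, and let $\psi$ be the $n$-fold convolution of the indicator function of $[v]$. With $|j|=\sum_bj_b$, define
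\[
  A(i,j):=(-1)^{|j|}\psi(i-|j|),\qquad j\in[L].
\]
This is supported in the rows $0\le i\le nv<L$. Since $\sum|A(i,j)|=Lv^n$, we have $\|A\|\ge v^n$. By Lemma~\ref{lem:prop}(i) and (iii), $g=R_1A$ satisfies
\[
  \hat g(\theta;s)=\hat\psi(\theta)\prod_{b\in[n]}\Bigl(1-e^{\ii\theta(\lfloor s/2^{n-b}+1/2\rfloor-1)}\Bigr).
\]
If $2^a\le s<2^{a+1}$, the factor with $b=n-1-a$ vanishes. For $s=0$ the right side is $(1-e^{-\ii\theta v})^n$. Therefore $\|R_1A\|\le2^n\le(4n/L)^n\|A\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Let $x$ be a single pixel of value one. The line sums of $E_Kx$ lie in $[0,1]$, and for each quadrant and each rise $s$ they add up to $K$. So $\|RE_Kx\|^2\le4LK$, which is the first assertion.

(i) Take $T$ from Lemma~\ref{lem:slice} with $\beta=\pi/K$ and $w=K/128$. Then $\|T\|\le8(LK)^{-1/2}$, and the error factor is at most $2(e^{3\pi/256}-1)<0.08$. For $|\theta|\le\pi/K$ we have $|\sum_{i\in[K]}e^{-\ii\theta i}|\ge2K/\pi$, so on $\Omega$
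\[
  |\widehat{E_Kx}(\theta,\omega)|\ge(2/\pi)^2K\,|\hat x(K\theta,K\omega)| .
\]
As $(\theta,\omega)$ runs through $\Omega$, the points $(K\theta,K\omega)$ cover the whole frequency grid for side $L/K$. Parseval's identity gives $\|1_\Omega\cF E_Kx\|^2\ge(2/\pi)^4\|x\|^2$. The real symmetric matrix $E_K^*\cF^*1_\Omega\cF E_K$ thus has its spectrum in $[0.164,1]$. It follows that $B:=\operatorname{Re}E_K^*\cF^*T$ satisfies
\[
  \|I-BRE_K\|\le1-0.164+0.08<11/12,\qquad\|B\|\le8(LK)^{-1/2}.
\]
The iteration \eqref{eq:iter}, with this $B$ and with $RE_K$ in place of $R$, gives the error bound and the bound on $\sigma_{\min}(RE_K)$ as before.

(ii) The range of $E_K$ has dimension $N/K^2$. By the Courant--Fischer theorem and Theorem~\ref{thm:loss} with $\delta=K^{-2}$,
\[
  \sigma_{\min}(RE_K)\le\sigma_{N/K^2}\le\sqrt L\,\exp\bigl(3K^2-c(\log2)\,nK^{-24}\bigr).
\]
For $K\le n^{1/27}$ the exponent is at most $3n^{2/27}-c(\log2)n^{1/9}$, and the claim follows.
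\end{proof}

\section{Conclusion}

The recursion that makes the ADRT fast and exactly invertible also costs it a power of $N$ in stability, on all but an arbitrarily small fraction of its singular values. Four quadrants nevertheless allow a fast inverse that is asymptotically far more stable than any inverse from one quadrant. With logarithmic oversampling, the noise amplification of a fast inverse is optimal up to a constant factor.

Our bounds do not determine the order of the smallest singular value. They give
\[
  L^{-\cO(\log\log L)}\le\sigma_N\le e^3L^{1/2-c},
\]
where the unoptimized constant $c$ is about $2\cdot10^{-28}$, while the experiments in \cite{rim26} suggest $\sigma_N\approx L^{1/4}$. We do not know whether $1/\sigma_N$ is polynomially bounded. In our construction only the frequencies between about $1/\log N$ and an arbitrarily small constant cause more than polynomial amplification. It also remains open whether the least-squares problem for the full ADRT can be solved in nearly linear time.

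\end{document}
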